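\documentclass{article}

\usepackage{amsmath,amssymb,latexsym,theorem,bbm}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tU}{\widetilde{\cU}}
\newcommand{\bU}{\overline{\cU}}
\newcommand{\hZ}{\widehat{\cZ}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fW}{\mathfrak{W}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nt}{\lfloor nt\rfloor}
\newcommand{\ns}{\lfloor ns\rfloor}
\newcommand{\nT}{\lfloor nT\rfloor}
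\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\ucp}{\stackrel{\mathrm{ucp}}{\longrightarrow}}
\newcommand{\bone}{\mathbbm{1}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\theorembodyfont{\rm}
\newtheorem{Ex}[Lem]{Example}

\newcommand{\proofbegin}{\noindent\textbf{Proof.} }
\newcommand{\proofend}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
 {\bfseries\Large Universal rules for stochastic integrals\\[1mm]
  of random step processes} \\[5mm]
 {\sl Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Consider a rule which computes a discrete integrand from the past of a random
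step process. We call it universal if the integrand and its integral converge
in law to prescribed limits $\cV$ and $\int\cV\,\dd\cU$ whenever the step
processes converge to a given diffusion $\cU$. No uniform tightness is
assumed. First, we show that a universal rule exists if and only if these two
limits can be estimated consistently from the past. This covers the gradients
of $C^2$ functions.

Next, for bounded, continuous, uniformly elliptic coefficients, we
characterize the continuous integrands having a universal rule. We do this for
all weakly convergent arrays, and also for the arrays satisfying the conditions
of Isp\'any and Pap. The two answers differ.

Finally, if the coefficients are also time homogeneous, both answers are the
same for $\int\langle f(\cU),\dd\cU\rangle$ with $f$ continuous. Off a closed
set which $\cU$ does not visit, $f$ must be locally a Sobolev gradient with a
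Riemann integrable It\^o correction.
\end{abstract}

\section{Introduction}

The purpose of this paper is to decide when convergence of stochastic integrals
can be obtained from convergence of the integrators alone. Isp\'any and Pap
\cite[Theorem 2.1]{IP} give conditions on conditional means, variances and big
jumps under which step processes $\cU^n$ converge to a diffusion $\cU$. In
\cite[Theorem 3.2]{IP} they integrate functionals
$\psi_{n,k}(U^n_0,\dots,U^n_k)$ of the increments against $\cU^n$, and for this
they require a second set of conditions, on the increments of the integrals.
Their Example 2.3 shows that the first set does not suffice for
$\int\cU^n_-\,\dd\cU^n$. However, the limiting integrand determines the
functions $\psi_{n,k}$ only up to a vanishing error, and against such
integrators a vanishing error can change the limit of the integral. So we ask:
\emph{can the functions $\psi_{n,k}$ be chosen once and for all, so that the
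integrals converge to the It\^o integral for every array satisfying the first
set of conditions?} We call such a choice a universal rule. It may depend on
the limiting diffusion and integrand, but it has no access to the law of the
array, its filtration or its speed of convergence.

Theorem \ref{Track} turns any consistent non-anticipative estimator of the
limiting integrand and integral into a universal rule. It needs no
nondegeneracy. In particular, one rule repairs the example of \cite{IP}
together with every other array having the same limit. Moreover, on a bounded
time interval every continuous integrand acquires a universal rule after a
change on an event of arbitrarily small probability (Corollary \ref{Lusin}).

For bounded, continuous, uniformly elliptic coefficients, Theorem
\ref{Criterion} answers the question in terms of the limit only. The integrand
and its integral have to be stable under small absolutely continuous
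perturbations of $\cU$ which look only a vanishing time ahead. If the rule is
to work for all weakly convergent arrays, the perturbations may look
arbitrarily far ahead. Example \ref{Gap} separates the two conditions, so the
hypotheses of \cite[Theorem 2.1]{IP} do carry more information about integrals
than their conclusion. When the coefficients are also time homogeneous and the
integrand is a continuous function of the current state, the difference
disappears, and Theorem \ref{State} gives an analytic criterion. In dimension
one the admissible functions are exactly the indefinite Riemann integrals. For
L\'evy's area no rule is universal.

The known limit theorems put their hypotheses on the integrators. Jakubowski,
M\'emin and Pag\`es \cite{JMP} and Kurtz and Protter \cite{KP} assume uniform
tightness or uniformly controlled variations, and S{\o}jmark and Wunderlich
\cite{SW} assume good decompositions. Beyond this setting one usually keeps the
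obvious integrand, assumes mixing or convergence of iterated sums, and obtains
a correction term depending on the array; see Hansen \cite{H} and Chevyrev et
al.\ \cite{CFKMZ}. The pathwise integrals of F\"ollmer \cite{F}, Karandikar
\cite{Ka} and Ananova and Cont \cite{AC} are computed from the exact path, and
they are not continuous under uniform approximation of it. Closest to our point
of view is the work of M\"uller \cite{M1,M2}, who studies estimators and tests
that are valid for every sequence satisfying a given weak convergence. The
related notion of essential continuity of multiple Wiener integrals is studied
by Sugita \cite{Sug}. We know of no earlier construction or characterization of
universal integrands.

Several devices in the proofs are borrowed. The selection procedure in Theorem
\ref{Track} is a sequential variant of Lepskii's method \cite{L}, and Corollary
\ref{Lusin} is modelled on Alberti's theorem on gradients \cite{Alb}. The first
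step of Lemma \ref{Couple} is a form of Aldous's extended weak convergence
\cite{Ald}. Lemma \ref{Mask} uses the second moment bound from the detection of
sparse signals \cite{IS}. Small fast loops, which appear in Section 4, are a
classical source of anomalous Wong--Zakai limits; see Sussmann \cite{Sus}.

\section{Construction of universal rules}

Let $\beta:\RR_+\times\RR^d\to\RR^d$ and
$\gamma:\RR_+\times\RR^d\to\RR^{d\times r}$ be continuous, put
$a:=\gamma\gamma^\top$, and let $(\cU_t)_{t\in\RR_+}$ be a weak solution of
\begin{equation}\label{SDE}
 \dd\cU_t=\beta(t,\cU_t)\,\dd t+\gamma(t,\cU_t)\,\dd\cW_t,\qquad \cU_0=u_0.
\end{equation}
Its law is denoted by $P$. We write $\CC$ and $\DD$ for the spaces of
continuous and of c\`adl\`ag functions $\RR_+\to\RR^d$. The norm $|\cdot|$ is
Euclidean for vectors and matrices, and $|(v,y)|:=|v|\vee|y|$ for pairs. We put
$\|\alpha\|_T:=\sup_{t\leq T}|\alpha(t)|$. The notation $\cX^n\ucp0$ means
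$\|\cX^n\|_T\stoch0$ for all $T$; the probability space may depend on $n$.

An \emph{array} consists, for each $n\in\NN$, of random vectors
$(U^n_k)_{k\geq0}$ in $\RR^d$ adapted to some filtration $(\cF^n_k)_{k\geq0}$.
Its step processes are $\cU^n_t:=\sum_{k=0}^{\nt}U^n_k$. Let $\fW$ be the class
of all arrays with $\cU^n\distr\cU$ in the Skorokhod topology. Fix a
continuous, compactly supported $h:\RR^d\to\RR^d$ which is the identity near
$0$. Let $\fP$ be the class of all arrays such that $U^n_0\stoch u_0$ and
\begin{enumerate}
 \item[(i)] $\sum_{k=1}^{\nt}\EE(h(U^n_k)\mid\cF^n_{k-1})
             -\int_0^t\beta(s,\cU^n_s)\,\dd s\ucp0$,
 \item[(ii)] $\sum_{k=1}^{\nt}\Var(h(U^n_k)\mid\cF^n_{k-1})
             -\int_0^t a(s,\cU^n_s)\,\dd s\ucp0$,
 \item[(iii)] $\sum_{k=1}^{\nT}\PP(|U^n_k|>\theta\mid\cF^n_{k-1})\stoch0$
             for all $T,\theta>0$.
\end{enumerate}
Suppose that the equation has a unique weak solution from every initial point.
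Then \cite[Theorem 2.1]{IP} states that (i)--(iii) and $U^n_0\distr\eta$ imply
convergence of $\cU^n$ to the solution with initial law $\eta$. In particular
$\fP\subset\fW$ in this case. By the proof of \cite[Corollary 2.2]{IP},
conditions (i)--(iii) hold if the conditional second moments are finite, (i)
and (ii) hold without $h$, and
\begin{equation}\label{Lind}
 \sum_{k=1}^{\nT}\EE\big(|U^n_k|^2\bone_{\{|U^n_k|>\theta\}}\mid\cF^n_{k-1}\big)
 \stoch0\qquad\text{for all $T,\theta>0$.}
\end{equation}

An \emph{integrand} is a continuous $\RR^{p\times d}$-valued process $\cV$ such
that each $\cV_t$ is a.s.\ a Borel function of $(\cU_s)_{s\leq t}$. We put
\[
 \cY_t:=\int_0^t\cV_s\,\dd\cU_s,\qquad \cZ:=(\cV,\cY).
\]
A \emph{rule} is a family of Borel functions
$\psi_{n,k}:(\RR^d)^{k+1}\to\RR^{p\times d}$. Applied to an array, it gives
\[
 V^n_k:=\psi_{n,k}(U^n_0,\dots,U^n_k),\qquad \cV^n_t:=V^n_{\nt},\qquad
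 \cY^n_t:=\sum_{k=1}^{\nt}V^n_{k-1}U^n_k .
\]
It is a \emph{universal rule} for $\cV$ on a class $\fA$ if
$(\cU^n,\cV^n,\cY^n)\distr(\cU,\cV,\cY)$ for every array in $\fA$. An
\emph{estimator} is a family of Borel functions
$z_{n,k}:(\RR^d)^{k+1}\to\RR^{p\times d}\times\RR^p$. It is \emph{consistent}
on $\fA$ if $\hZ^n_t:=z_{n,\nt}(U^n_0,\dots,U^n_{\nt})$ satisfies
$(\cU^n,\hZ^n)\distr(\cU,\cZ)$ for every array in $\fA$. The second component
of an estimator need not be the integral of the first.

We fix continuous approximations of $\cZ$. Consider functionals $H$ on $\DD$ of
the following form. For some $m\in\NN$, the function $H(\alpha)$ is affine on
each $[k/m,(k+1)/m]$. The value $H(\alpha)(k/m)$ is a bounded continuous
function of finitely many $\alpha(s)$ with $s\leq(k-1)_+/m$, and all but
finitely many of these functions vanish. Then $H$ is non-anticipative, and
$H(\alpha)$ is Lipschitz with a constant independent of $\alpha$. Define
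$I(\alpha):=\int_0^\cdot H(\alpha)\,\dd\alpha$ by integration by parts. Both
$H$ and $I$ are measurable, and continuous for locally uniform convergence.
Since $\cV$ is continuous and adapted, there are such functionals with
$H^j(\cU)\ucp\cV$, and then $I^j(\cU)\ucp\cY$. Passing to a subsequence, we
arrange that $\Phi^j:=(H^j,I^j)$ satisfies
\begin{equation}\label{fast}
 \PP\big(\|\Phi^j(\cU)-\cZ\|_j\geq2^{-j-1}\big)\leq2^{-j},\qquad j\in\NN.
\end{equation}

\begin{Lem}\label{Equiv}
Let $\cU^n\distr\cU$, and let $\cZ^n$ be c\`adl\`ag processes. Suppose that
$\tU^n$ has law $P$ and $\cU^n-\tU^n\ucp0$. Then
$(\cU^n,\cZ^n)\distr(\cU,\cZ)$ if and only if $\cZ^n-\cZ(\tU^n)\ucp0$.
\end{Lem}

\proofbegin
The ``if'' part is clear, because $(\tU^n,\cZ(\tU^n))$ has the law of
$(\cU,\cZ)$. Conversely, $\|\cZ^n-\cZ(\tU^n)\|_T$ is at most
\[
 \|\cZ^n-\Phi^j(\cU^n)\|_T+\|\Phi^j(\cU^n)-\Phi^j(\tU^n)\|_T
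 +\|\Phi^j(\tU^n)-\cZ(\tU^n)\|_T .
\]
As $n\to\infty$, the continuous mapping theorem shows that the middle term
tends to $0$ and the other two tend in law to $\|\Phi^j(\cU)-\cZ\|_T$. Now let
$j\to\infty$.
\proofend

\begin{Thm}\label{Track}
Let $\fA\subset\fW$. An integrand has a universal rule on $\fA$ if and only if
there is an estimator which is consistent on $\fA$.
\end{Thm}

\proofbegin
A universal rule gives the consistent estimator $(\cV^n,\cY^n)$. Conversely,
take a consistent estimator. Fix $n$ and write
\[
 (v_k,y_k):=\hZ^n_{k/n},\qquad v^j_k:=H^j(\cU^n)(k/n),\qquad
 y^j_k:=\sum_{i=1}^k v^j_{i-1}U^n_i .
\]
Call an index $j\leq n$ \emph{alive} at step $k$ if
\[
 |v^j_i-v_i|\vee|y^j_i-y_i|\leq2^{-j}\qquad\text{for all $i\leq k$.}
\]
Let $j(k)$ be the largest index alive at step $k$, and put
$V^n_k:=v^{j(k)}_k$. If no index is alive, put $V^n_k:=0$. This is a Borel
function of $U^n_0,\dots,U^n_k$, so it defines a rule.

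Suppose that $m$ is alive at step $\nT$. For $k\leq\nT$ the sequence $j(k)$ is
nonincreasing and at least $m$, so $|V^n_k-v_k|\leq2^{-m}$. Moreover,
\begin{align*}
 \cY^n_{k/n}-y_k+y_0
 &=\sum_{i=1}^k\Big[\big(y^{j(i)}_i-y_i\big)
                    -\big(y^{j(i)}_{i-1}-y_{i-1}\big)\Big]\\
 &\quad+\sum_{i=1}^k\big(v^{j(i-1)}_{i-1}-v^{j(i)}_{i-1}\big)U^n_i .
\end{align*}
Each value $j$ is taken by $j(i)$ on a single interval of steps. On that
interval the first sum telescopes and contributes at most $2\cdot2^{-j}$. A
term of the second sum vanishes unless $j(i)<j(i-1)$. In that case both indices
are alive at step $i-1$, so the term is at most $2\cdot2^{-j(i)}|U^n_i|$. Each
value of $j(i)$ occurs in at most one such term. Summing over $j\geq m$ and
using $|y_0|\leq2^{-m}$, we get
\begin{equation}\label{bound}
 \|(\cV^n,\cY^n)-\hZ^n\|_T
 \leq2^{-m}\Big(5+4\max_{1\leq i\leq\nT}|U^n_i|\Big).
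\end{equation}

Now consider an array in $\fA$ and fix $m\geq T$. The maximum in \eqref{bound}
tends to $0$ in probability, since $\cU$ is continuous. We have
$I^m(\cU^n)(k/n)=\sum_{i=1}^kv^m_iU^n_i$ and $|v^m_i-v^m_{i-1}|\leq C_m/n$.
Hence
\[
 \max_{k\leq\nT}|I^m(\cU^n)(k/n)-y^m_k|\stoch0.
\]
By consistency, $\|\Phi^m(\cU^n)-\hZ^n\|_T\distr\|\Phi^m(\cU)-\cZ\|_T$. By
\eqref{fast}, the probability that $m$ is not alive at step $\nT$ therefore has
upper limit at most $2^{-m}$. As $m$ is arbitrary, \eqref{bound} gives
$(\cV^n,\cY^n)-\hZ^n\ucp0$.
\proofend

If $\cV$ takes values in a linear space of matrices, the $H^j$, and hence the
rule, can be taken with values in that space. Thus the Kronecker product
integrals of \cite{IP} are included.

\begin{Cor}\label{Grad}
If $F\in C^{1,2}(\RR_+\times\RR^d)$, then $\cV_t:=\nabla_xF(t,\cU_t)^\top$ has
a universal rule on $\fW$.
\end{Cor}

\proofbegin
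By It\^o's formula,
\[
 \cY_t=F(t,\cU_t)-F(0,\cU_0)
  -\int_0^t\big(\partial_sF+\tfrac12\tr(a\nabla_x^2F)\big)(s,\cU_s)\,\dd s .
\]
Substituting $\cU^n$ for $\cU$ and $\nt/n$ for $t$, here and in $\cV$, gives a
consistent estimator.
\proofend

\begin{Ex}
In \cite[Example 2.3]{IP} the increments come in triples
$n^{-1/2}(\eta_j,\eta_j,-\eta_j)$ with independent standard normal $\eta_j$.
The limit is $\cU=\cW/\sqrt3$, and $\int_0^t\cU^n_{s-}\,\dd\cU^n_s$ converges
in law to $\int_0^t\cU_s\,\dd\cU_s-t/3$. Corollary \ref{Grad} with $F(x)=x^2/2$
gives a rule with $\cV^n-\cU^n\ucp0$ for which the term $-t/3$ is absent. The
same rule gives the It\^o integral for any other array converging to
$\cW/\sqrt3$, even if $\sum_{k\leq n}|U^n_k|^2\to\infty$.
\end{Ex}

\begin{Cor}\label{Lusin}
For every integrand $\cV$ and all $T,\vare>0$, there is an integrand $\cV'$
which has a universal rule on $\fW$ and satisfies
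$\PP(\cV'=\cV\text{ on }[0,T])\geq1-\vare$.
\end{Cor}

\proofbegin
For $w\in\CC$ put $(K^j,J^j):=\Phi^{j+1}(w)-\Phi^j(w)$ and
\[
 \chi_j(t):=\big(2-2^j\|(K^j,J^j)\|_t\big)_+\wedge1 .
\]
This function is continuous and nonincreasing. Both $\chi_jK^j$ and
$\int_0^\cdot\chi_j\,\dd J^j:=\chi_jJ^j-\int_0^\cdot J^j\,\dd\chi_j$ are
bounded by $2^{1-j}$, and they depend continuously on $w$. So
\[
 \Phi':=\Phi^m+\sum_{j\geq m}\Big(\chi_jK^j,\ \int_0^\cdot\chi_j\,\dd J^j\Big)
\]
is continuous and non-anticipative on $\CC$. By uniform convergence,
$\Phi'(\cU)$ has the form $(\cV',\int\cV'\,\dd\cU)$. Evaluating $\Phi'$ at the
linear interpolation of $(\cU^n_{k/n})_{k\geq0}$ gives an estimator which is
consistent on $\fW$, so Theorem \ref{Track} applies. If $m\geq T$, then by
\eqref{fast}, with probability at least $1-2^{1-m}$, all $\chi_j$ with
$j\geq m$ equal $1$ on $[0,T]$ and $\cV'=\cV$ there.
\proofend

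\section{Universal rules and stability of the limit}

From now on we assume:
\begin{enumerate}
 \item[(E)] $\beta$ and $\gamma$ are bounded and continuous, and $a$ is
  uniformly positive definite.
\end{enumerate}
We use the following consequences of (E); see Stroock and Varadhan
\cite[Chapters 6, 7 and 11]{SV}. The martingale problem is well posed from
every $(s,x)$, and its solutions are Markov. Let $P_{s,x}$ be the law of the
solution from $(s,x)$, with time shifted so as to start at $0$. Then $P_{s,x}$
is weakly continuous in $x$, and its support consists of all continuous paths
starting at $x$. A \emph{$(\cG_t)$-solution} is a continuous process $\tU$
which solves the martingale problem from $(0,u_0)$ relative to the filtration
$(\cG_t)$. It has law $P$, and
\begin{equation}\label{M}
 M_t:=\tU_t-u_0-\int_0^t\beta(s,\tU_s)\,\dd s
\end{equation}
is a $(\cG_t)$-martingale with bracket $\int_0^ta(s,\tU_s)\,\dd s$.

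Call a continuous process $\cX$ \emph{dominated} if its law on each $[0,T]$ is
absolutely continuous with respect to that of $\cU$. Then $\cZ(\cX)$ is well
defined almost surely. A \emph{perturbation} is a sequence of pairs
$(\tU^m,\cX^m)$ such that $\tU^m$ has law $P$, $\cX^m$ is dominated, and
$\cX^m-\tU^m\ucp0$. It is \emph{causal} if there are filtrations $(\cG^m_t)$
and numbers $0\leq\delta_m\to0$ such that $\tU^m$ is a $(\cG^m_t)$-solution and
$\cX^m_t$ is $\cG^m_{t+\delta_m}$-measurable for all $t$. An integrand is
\emph{stable} if
\[
 \cZ(\cX^m)-\cZ(\tU^m)\ucp0
\]
for every perturbation, and \emph{causally stable} if this holds for every
causal one.

We shall build dominated processes by \emph{successive conditioning}. Let
$\delta>0$, let $\omega_0,\omega_1,\dots$ be random elements of a Polish space,
and let $E_i(x,\omega)$ be jointly Borel sets of paths on $[0,\delta]$. Start
with $\cX_0:=u_0$. Draw the piece $(\cX_{i\delta+t})_{t\leq\delta}$ from
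$P_{i\delta,\cX_{i\delta}}$ conditioned on $E_i(\cX_{i\delta},\omega_i)$, which
is required to have positive probability. The drawing uses uniform random
variables independent of everything else. Given all the $\omega_i$, the law of
$\cX$ on $[0,k\delta]$ has a density with respect to $P$, namely a product of
$k$ normalized indicators. Hence $\cX$ is dominated. On $[0,(i+1)\delta]$ it is
a function of $\omega_0,\dots,\omega_i$ and the uniform variables.

The next two lemmas pass from arrays in $\fP$ to causal couplings and back.

\begin{Lem}\label{Couple}
Assume \textup{(E)} and consider an array in $\fP$. On extended probability
spaces there are filtrations $(\cG^n_t)$, $(\cG^n_t)$-solutions $\tU^n$ and
numbers $\delta_n\to0$ such that $\cU^n_t$ is $\cG^n_{t+\delta_n}$-measurable
and $\cU^n-\tU^n\ucp0$.
\end{Lem}

\proofbegin
By a diagonal argument it suffices to prove this with a fixed $\delta>0$ in
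place of $\delta_n$. The process
$\bU^n_t:=n\int_{t-1/n}^t\cU^n_{s\vee0}\,\dd s$ is continuous and
$\cF^n_{\nt}$-measurable, and $\bU^n-\cU^n\ucp0$. In this proof all path laws
are restricted to $[0,\delta]$. Let $\rho$ be the transport distance for the
cost $\|w-w'\|_\delta\wedge1$, which metrizes weak convergence. Let $\mu^n_s$
be the conditional law of $\bU^n_{s+\cdot}$ given $\cF^n_{\ns}$. We first show
that
\begin{equation}\label{pred}
 \rho\big(\mu^n_s,P_{s,\bU^n_s}\big)\stoch0\qquad\text{for every $s\geq0$.}
\end{equation}
The measures $P_{s,\bU^n_s}$ lie in a compact set with probability close to
$1$. So it is enough to prove $\mu^n_s(\phi)-P_{s,\bU^n_s}(\phi)\stoch0$ for
each bounded continuous $\phi$. If this fails, then, changing the sign of
$\phi$ if necessary, the events
\[
 A_n:=\{\mu^n_s(\phi)-P_{s,\bU^n_s}(\phi)>\vare\}\in\cF^n_{\ns}
\]
have probability at least $\vare$ along a subsequence, for some $\vare>0$.
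Conditioning on $A_n$ preserves tightness, convergence in probability, and
conditional expectations given $\cF^n_k$ for $k\geq\ns$. Under
$\PP(\cdot\mid A_n)$, the rows $(\cU^n_s,U^n_{\ns+1},U^n_{\ns+2},\dots)$
therefore satisfy (i)--(iii) with coefficients $\beta(s+\cdot,\cdot)$ and
$\gamma(s+\cdot,\cdot)$. Along a further subsequence their initial laws
converge to some $\eta$. Fill in the missing rows by an Euler scheme started
from $\eta$, and apply \cite[Theorem 2.1]{IP}. It follows that
\[
 \EE(\mu^n_s(\phi)\mid A_n)=\EE(\phi(\bU^n_{s+\cdot})\mid A_n)
 \to\int P_{s,x}(\phi)\,\eta(\dd x).
\]
But $\EE(P_{s,\bU^n_s}(\phi)\mid A_n)$ has the same limit. This contradicts the
definition of $A_n$ and proves \eqref{pred}.

Adjoin independent uniform variables $\vartheta_0,\vartheta_1,\dots$, and put
\[
 \cH_i:=\cF^n_{\lfloor ni\delta\rfloor}\vee
        \sigma(\vartheta_0,\dots,\vartheta_{i-1}).
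\]
Set $\tU^n_0:=u_0$, and suppose that $\tU^n$ is defined on $[0,i\delta]$ and is
$\cH_i$-measurable there. Choose measurably an optimal coupling of
$\mu^n_{i\delta}$ and $P_{i\delta,\tU^n_{i\delta}}$; see
\cite[Corollary 5.22]{V}. Use $\vartheta_i$ to draw the next piece of $\tU^n$
from this coupling, given that its first coordinate is $\bU^n_{i\delta+\cdot}$.
The new piece is $\cH_{i+1}$-measurable, and its conditional law given $\cH_i$
is $P_{i\delta,\tU^n_{i\delta}}$. Hence $\tU^n$ is a solution relative to
\[
 \cG^n_t:=\cH_i\vee\sigma(\tU^n_s:s\leq t),\qquad i\delta\leq t<(i+1)\delta,
\]
and $\cU^n_t$ is $\cG^n_{t+\delta}$-measurable. Finally,
\[
 \EE\big(\|\bU^n_{i\delta+\cdot}-\tU^n_{i\delta+\cdot}\|_\delta\wedge1\big)
 =\EE\,\rho\big(\mu^n_{i\delta},P_{i\delta,\tU^n_{i\delta}}\big).
\]
This tends to $0$ by induction on $i$, using \eqref{pred} and the continuity of
$P_{i\delta,x}$ in $x$.
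\proofend

In the other direction, we hide the martingale increments of a solution in a
small noise. The filtration of the array knows where they are, but a rule,
which sees only the path, cannot find them. Let $\zeta_0,\zeta_1,\dots$ be
independent standard normal vectors in $\RR^d$, independent of all given
processes and filtrations. For a continuous process $\cX$ put
\[
 \cX^{[n]}_t:=\cX_{\nt/n}+\sigma_n\zeta_{\nt},\qquad\sigma_n:=n^{-1/10}.
\]
Clearly $\cX^{[n]}\ucp\cX$.

\begin{Lem}\label{Mask}
Assume \textup{(E)}. Let $\tU$ be a $(\cG_t)$-solution, let $M$ be given by
\eqref{M}, and let $\delta\geq0$. Let $\cX$ be a continuous process such that
$\cX_t$ is $\cG_{t+\delta}$-measurable for all $t$. On an extended space there
is an array with finite conditional second moments such that
\begin{enumerate}
 \item[\textup{(a)}] $\cU^n\ucp\cX$, condition \eqref{Lind} holds, and
  \begin{align*}
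   \sum_{k=1}^{\nt}\EE(U^n_k\mid\cF^n_{k-1})
    &\ucp\cX_t-\cX_0-M_{t+\delta}+M_\delta,\\
   \sum_{k=1}^{\nt}\Var(U^n_k\mid\cF^n_{k-1})
    &\ucp\int_\delta^{t+\delta}a(s,\tU_s)\,\dd s;
  \end{align*}
 \item[\textup{(b)}] for every $T$, the total variation distance between the
  laws of $(\cX,\cU^n|_{[0,T]})$ and $(\cX,\cX^{[n]}|_{[0,T]})$ tends to $0$.
\end{enumerate}
\end{Lem}

\proofbegin
Put $\ell:=\lfloor\sqrt n\rfloor$, $t_i:=\delta+(i+1)\ell/n$ for $i\geq0$, and
$\xi_i:=M_{t_i}-M_{t_{i-1}}$ for $i\geq1$. Then $\EE|\xi_i|^4\leq C(\ell/n)^2$.
Let $\kappa_i$ be uniform on the $i$th block $\{(i-1)\ell+1,\dots,i\ell\}$,
these variables being independent of each other and of everything else. Define
\[
 \cU^n_{k/n}:=\cX_{k/n}+\sigma_n\zeta_k+\sum_i\bone_{\{k=\kappa_i\}}\xi_i .
\]
Let $\cG'_t$ be $\cG_t$ enlarged by all the $\zeta_k$ and $\kappa_i$. Put
$\nu(k):=\#\{i:\kappa_i\leq k\}$, which is $\cG'_0$-measurable, and
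$\cF^n_k:=\cG'_{t_{\nu(k)}}$.

If $k$ lies in the $i$th block, then $t_{\nu(k-1)}\geq t_{i-1}\geq\delta+k/n$.
So $\cX_{k/n}$ is $\cF^n_{k-1}$-measurable. Also $\nu(\kappa_i)=i$ and
$\nu(\kappa_i-1)=i-1$. Hence the array is adapted, and
\[
 U^n_k-\EE(U^n_k\mid\cF^n_{k-1})=\sum_i\bone_{\{k=\kappa_i\}}\xi_i .
\]
Fix $T$. From here on, $i$ ranges over $1,\dots,\lceil nT/\ell\rceil$. We have
\begin{equation}\label{spike}
 \PP\big(\max_i|\xi_i|>\sigma_n\big)\leq\sigma_n^{-4}\sum_i\EE|\xi_i|^4
 =O(n^{-1/10}),
\end{equation}
so $\cU^n\ucp\cX$. The sum of the conditional means up to step $k$ equals
$\cU^n_{k/n}-\cU^n_0-M_{t_{\nu(k)}}+M_{t_0}$, and $t_{\nu(\nt)}\to t+\delta$
uniformly. This gives the first limit in (a). The sum of the conditional
variances equals
\[
 \sum_{i\leq\nu(k)}
 \EE\Big(\int_{t_{i-1}}^{t_i}a(s,\tU_s)\,\dd s\,\Big|\,\cG'_{t_{i-1}}\Big).
\]
Removing the conditional expectations changes it by a martingale with
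$O(n/\ell)$ increments of size $O(\ell/n)$. So Doob's inequality gives the
second limit. With probability tending to $1$, all conditional means up to step
$\nT$ have norm at most $\theta/2$. On that event the sum in \eqref{Lind} is at
most $16\theta^{-2}\sum_i\EE(|\xi_i|^4\mid\cG'_{t_{i-1}})$, whose mean tends to
$0$. This proves (a).

For (b), condition on $\cG_\infty$. The blocks of the sequence
$\sigma_n^{-1}(\cU^n_{k/n}-\cX_{k/n})$ are then independent. With respect to
the standard normal law, the $i$th block has density
\[
 \frac1\ell\sum_{k=1}^\ell
 \exp\Big(\frac{\langle\xi_i,x_k\rangle}{\sigma_n}
          -\frac{|\xi_i|^2}{2\sigma_n^2}\Big),
\]
whose variance is $s_i:=(e^{|\xi_i|^2/\sigma_n^2}-1)/\ell$. So the conditional
total variation distance is at most $(e^{\sum_is_i}-1)^{1/2}$. Outside the
event in \eqref{spike}, we have
$\sum_is_i\leq2\sum_i|\xi_i|^2/(\ell\sigma_n^2)$, and the right side has mean
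$O(n^{-3/10})$. Thus the conditional distance tends to $0$ in probability, and
(b) follows by bounded convergence.
\proofend

\begin{Thm}\label{Criterion}
Assume \textup{(E)}. An integrand has a universal rule on $\fP$ if and only if
it is causally stable. It has a universal rule on $\fW$ if and only if it is
stable.
\end{Thm}

\proofbegin
By Theorem \ref{Track} we may replace universal rules by consistent estimators.

We begin with sufficiency. Given $n$ and points $x_0,x_1,\dots$ in $\RR^d$,
construct $\cX$ by successive conditioning with $\delta=1/n$. On
$[k/n,(k+1)/n]$ we require it to stay within $1/n$ of the affine path from
$\cX_{k/n}$ to $x_k$. The law of $\cZ(\cX)_{k/n}$ depends only on
$x_0,\dots,x_{k-1}$, and does so measurably. Define $z_{n,k}$ as the vector of
lower medians of the coordinates of $\cZ(\cX)_{k/n}$, where the $x_i$ are the
partial sums of the arguments of $z_{n,k}$.

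Suppose that $\cV$ is causally stable and take an array in $\fP$. Let $\tU^n$
be as in Lemma \ref{Couple}. Run the construction with $x_k=\cU^n_{k/n}$ and
new uniform variables, which we add to $\cG^n_0$. The resulting process $\cX^n$
satisfies $\cX^n-\cU^n\ucp0$, so $(\tU^n,\cX^n)$ is a causal perturbation. By
causal stability and Markov's inequality, for all $T,\vare>0$ the event
\[
 \Big\{\PP\big(\|\cZ(\cX^n)-\cZ(\tU^n)\|_T\leq\vare\,\big|\,\cU^n,\tU^n\big)
 >1/2\Big\}
\]
has probability tending to $1$. On this event, for all $k\leq\nT$, each
coordinate of $\hZ^n_{k/n}$ is within $\vare$ of the corresponding coordinate
of $\cZ(\tU^n)_{k/n}$. Hence $\hZ^n-\cZ(\tU^n)\ucp0$, and Lemma \ref{Equiv}
gives consistency. If $\cV$ is stable and the array is in $\fW$, the same
argument works with $\tU^n$ obtained from Skorokhod's representation theorem.

We turn to necessity. Take an estimator which is consistent on $\fP$, and write
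$\hZ^n(\alpha)$ for its output on a step function $\alpha$. Apply Lemma
\ref{Mask} with $\cX=\tU=\cU$ and $\delta=0$. By part (a) the resulting array
belongs to $\fP$; call it the reference array. Lemma \ref{Equiv} and part (b)
show that
\begin{equation}\label{forced}
 \hZ^n(\cX^{[n]})\ucp\cZ(\cX)
\end{equation}
for $\cX=\cU$. In other words, for all $T$ and $\vare$ the functions
\[
 w\mapsto\PP\big(\|\hZ^n(w^{[n]})-\cZ(w)\|_T>\vare\big)
\]
tend to $0$ in $P$-measure. They depend only on $w|_{[0,T]}$. Therefore
\eqref{forced} holds for every dominated $\cX$.

Let $(\tU^m,\cX^m)$ be a causal perturbation, and let $\cU^{m,n}$ be the step
processes which Lemma \ref{Mask} assigns to the $m$th pair. By \eqref{forced}
and part (b), $\hZ^n(\cU^{m,n})\ucp\cZ(\cX^m)$ as $n\to\infty$. Choose
$n_1<n_2<\cdots$ as follows. For $n=n_m$, with probability at least $1-1/m$,
the errors on $[0,m]$ in this limit and in all limits of part (a) are to be at
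most $1/m$; in \eqref{Lind} we take $\theta=1/m$. Form a new array whose row
$n_m$ is that of $\cU^{m,n_m}$, and whose other rows are those of the reference
array.

We have $\cU^{m,n_m}-\tU^m\ucp0$. Let $M^m$ be the martingale \eqref{M} of
$\tU^m$. The law of $(\tU^m,M^m)$ does not depend on $m$, and $\delta_m\to0$.
So the two limits in (a) differ from $\int_0^t\beta(s,\tU^m_s)\,\dd s$ and
$\int_0^ta(s,\tU^m_s)\,\dd s$ by terms which vanish in ucp as $m\to\infty$. By
continuity of $\beta$ and $a$, the new array belongs to $\fP$. Lemma
\ref{Equiv} now gives $\hZ^{n_m}(\cU^{m,n_m})-\cZ(\tU^m)\ucp0$. By the choice
of $n_m$, it follows that $\cZ(\cX^m)-\cZ(\tU^m)\ucp0$.

If the estimator is consistent on $\fW$ and the perturbation is arbitrary, use
$(\cX^m)^{[n]}$ in place of $\cU^{m,n}$. Then \eqref{forced} and the same
diagonal argument, now giving an array in $\fW$, prove stability.
\proofend

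\begin{Ex}\label{Gap}
Let $\cU=\cW$ be a standard one-dimensional Wiener process. We construct an
integrand, given by a bounded continuous functional of the path, which has a
universal rule on $\fP$ but none on $\fW$.

Let $K\subset\RR$ be a compact, perfect, nowhere dense set of positive measure.
Every open interval meeting $K$ contains infinitely many components of
$\RR\setminus K$. So we can choose distinct bounded components $I_j$, and open
intervals $J_j$ with lengths $|J_j|\to0$, such that every neighbourhood of
every point of $K\times\RR$ contains infinitely many of the rectangles
$R_j:=I_j\times J_j$. Let $\varphi_j:\RR^2\to[0,1]$ be continuous, supported in
$R_j$, and equal to $1$ on some nonempty open set. With $\lambda_j:=2\pi8^j$,
put
\[
 \cV_t:=\sum_{j\geq1}2^{-j}\varphi_j(\cW_1,\cW_2)
        \sin(\lambda_jt)\bone_{[2,3]}(t).
\]
Each term and its integral are continuous functionals of the path.

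Let $(\tU^m,\cX^m)$ be a causal perturbation, and take $m$ so large that
$\delta_m\leq1/2$. There is at most one $j$ with $\cX^m_1\in I_j$, and it is
$\cG^m_{3/2}$-measurable. Given $\cG^m_{3/2}$, the variable $\tU^m_2$ has a
density bounded by $1$. Thus
\[
 \PP\Big((\cX^m_1,\cX^m_2)\in\bigcup_{j>N}R_j\Big)
 \leq\PP(|\cX^m_2-\tU^m_2|>\vare)+2\vare+\sup_{j>N}|J_j| ,
\]
and the same bound holds for $(\tU^m_1,\tU^m_2)$. Outside these two events only
the first $N$ terms contribute to $\cZ(\cX^m)$ and $\cZ(\tU^m)$. Letting
$m\to\infty$, $\vare\to0$ and $N\to\infty$, we see that $\cV$ is causally
stable.

On the event $\{\cW_1\in K\}$, which has positive probability, we have $\cY=0$.
Consider the countable family of shifts
\[
 b(t)=b_0(t)+2^{-j}(1-\cos\lambda_jt)\bone_{[2,3]}(t).
\]
Here $b_0$ is affine on $[0,1]$ and on $[1,2]$, constant on $[2,\infty)$, zero
at $0$, and rational at $1$ and $2$. If
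$\varphi_j(\cW_1+b(1),\cW_2+b(2))=1$, then
\[
 \cY(\cW+b)_3=2^{-j}\int_2^3\sin(\lambda_jt)\,\dd\cW_t+\pi2^j,
\]
and the right side tends to infinity a.s.\ as $j\to\infty$. So a.s.\ on
$\{\cW_1\in K\}$ the family contains a shift with $\sup_t|b(t)|<1/m$ and
$\cY(\cW+b)_3>1$. Let $\cX^m:=\cW+b$ with the first such shift, and
$\cX^m:=\cW$ off this event. Only countably many Cameron--Martin shifts are
used, so $\cX^m$ is dominated. Hence $\cV$ is not stable, and Theorem
\ref{Criterion} gives the assertion.
\end{Ex}

\section{Integrands depending on the current state}

In this section (E) holds and $\beta$, $\gamma$ do not depend on time. We write
$P_x:=P_{0,x}$, let $\cU$ denote the coordinate process under $P_x$, and put
$Lv:=\frac12\tr(a\nabla^2v)+\langle\beta,\nabla v\rangle$. Let
$f:\RR^d\to\RR^d$ be continuous, and let
\[
 \cV_t:=f(\cU_t)^\top,\qquad
 \cY_t=\int_0^t\langle f(\cU_s),\dd\cU_s\rangle .
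\]
We use one Borel version of $\cY$ for all $P_x$, as provided by \cite{Ka}.
Matrix valued functions can be treated row by row.

Three standard facts will be needed. The process $\cU$ a.s.\ spends zero time
in any given Lebesgue null set, and It\^o's formula holds locally for functions
in $W^{2,q}_{\mathrm{loc}}$ with $q>d$; see Krylov \cite[Chapter 2]{Kr}. On a
ball $B$, the Dirichlet problem $Lv=k$, with $k$ bounded and Borel and with
continuous boundary values, has a solution in
$W^{2,q}_{\mathrm{loc}}(B)\cap C(\overline B)$ for each $d<q<\infty$; see
\cite[Corollary 9.18]{GT}.

We write $\int_\pi f$ for the line integral of $f$ along a polygonal path
$\pi$. If $f$ is locally a gradient on an open set $O$, then local potentials
define $\int_\pi f$ for every continuous path in $O$, and this integral is
continuous under uniform convergence of paths in $O$.

Suppose that $f=\nabla F$ on an open ball $B$. As long as $\cU$ stays in $B$,
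put $A_t:=F(\cU_t)-F(\cU_0)-\cY_t$. Define
\begin{align*}
 \Lambda^+(B)&:=\sup\{c:P_y(\cU[0,\tau]\subset B,\ A_\tau>c\tau)>0
                 \text{ for some }y\in B,\ \tau>0\},\\
 \Lambda^-(B)&:=\inf\{c:P_y(\cU[0,\tau]\subset B,\ A_\tau<c\tau)>0
                 \text{ for some }y\in B,\ \tau>0\}.
\end{align*}
Since $\cU$ can stay in $B$, some real number lies in the interval
$[\Lambda^-(B),\Lambda^+(B)]$. This interval shrinks when $B$ does. Call an
open ball \emph{tame} if $f$ is a gradient on it and both $\Lambda^+$ and
$\Lambda^-$ are finite.

\begin{Lem}\label{Hold}
Let $B$ be an open ball, $x\in B$, $\delta>0$, and let $G\subset B$ be nonempty
and open. Put $E:=\{\cU[0,\delta]\subset B,\ \cU_\delta\in G\}$.
\begin{enumerate}
 \item[\textup{(a)}] If $f$ is a gradient on $B$, then
  $P_x(E,\,A_\delta>c\delta)>0$ for all $c<\Lambda^+(B)$, and
  $P_x(E,\,A_\delta<c\delta)>0$ for all $c>\Lambda^-(B)$.
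 \item[\textup{(b)}] If $B$ is not tame, then $P_x(E,\,\|\cY\|_\delta>1)>0$.
\end{enumerate}
\end{Lem}

\proofbegin
We first show that $\cU$ can make fast moves. Given $R,\vare>0$, there is
$\tau_0>0$ such that
\begin{equation}\label{move}
 P_{\pi(0)}\Big(\|\cU-\pi\|_\tau<\vare,\
   \Big|\cY_\tau-\int_\pi f\Big|<\vare\Big)>0
\end{equation}
for all $\tau\leq\tau_0$ and every polygonal path $\pi$ on $[0,\tau]$ with
constant speed, length at most $R$ and $\|\pi\|_\tau\leq R$. Indeed, Girsanov's
theorem gives an equivalent measure under which $S:=\cU-\pi$ has drift
$\beta(\cU)$ and diffusion matrix $a(\cU)$. Under this measure $\|S\|_\tau$ and
$\int_0^\tau\langle f(\cU),\dd S\rangle$ tend to $0$ in probability as
$\tau\to0$, uniformly in $\pi$. The remaining error is at most
$R\|f(\cU)-f(\pi)\|_\tau$, which tends to $0$ as well. This proves
\eqref{move}.

By symmetry it suffices to prove the first assertion of (a). Choose
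$c<c'<\Lambda^+(B)$. There is a smaller concentric open ball $B'$, containing
$x$ and meeting $G$, such that
\[
 G_\tau:=\{y\in B':P_y(\cU[0,\tau]\subset B',\ A_\tau>c'\tau)>0\}
\]
is nonempty for some $\tau$. If $A_\tau>c'\tau$, then the increment of $A$ over
one half of $[0,\tau]$ exceeds $c'\tau/2$. By the Markov property $G_{\tau/2}$
is then nonempty too, so $\tau$ can be taken arbitrarily small. The law of
$(\cU,\cY)$ under $P_y$ is weakly continuous in $y$, because Riemann sums
approximate $\cY$ in probability, locally uniformly in $y$. Hence $G_\tau$ is
open.

Put $\vare':=(c'-c)\delta/3$. Apply \eqref{move} to segments. From any point of
$B'$, and in any sufficiently short time, $\cU$ can reach $G\cap B'$ with
positive probability, while staying in $B$ and changing $A$ by less than
$\vare'$. Fix $\tau<\delta$ with $G_\tau\neq\emptyset$, so small that this
holds for all durations in $(0,\tau]$ and that $|c'|\tau<\vare'$. Let
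$N:=\lceil\delta/\tau\rceil-1$, so that $0<\delta-N\tau\leq\tau$.

Now let $\cU$ repeat the following two steps $N$ times. First it moves within
$B$ into $G_\tau$, changing $A$ by less than $\vare'/N$, in a fixed small time
$\tau'<(\delta-N\tau)/N$. Then it stays in $B'$ for time $\tau$, with an
increment of $A$ exceeding $c'\tau$. In the remaining time it moves into
$G\cap B'$ as above. By \eqref{move} and the Markov property, all this happens
with positive probability. On this event $E$ occurs, and
\[
 A_\delta>c'N\tau-2\vare'>c'\delta-3\vare'=c\delta .
\]

For (b), suppose first that $f=\nabla F$ on $B$. Then $\Lambda^+(B)=\infty$ or
$\Lambda^-(B)=-\infty$. As $F$ is bounded on $B$, part (a) with $|c|$ large
gives the result. If $f$ is not a gradient on $B$, some closed polygon in $B$
has nonzero integral. Running around it many times, we get a polygonal path
$\pi$ in $B$ from $x$ to a point of $G$ with $|\int_\pi f|>2$. Apply
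\eqref{move} to $\pi$, and let $\cU$ stay in $G$ afterwards.
\proofend

\begin{Thm}\label{State}
Assume \textup{(E)} with time homogeneous coefficients, and let
$f:\RR^d\to\RR^d$ be continuous. The following are equivalent.
\begin{enumerate}
 \item[\textup{(a)}] $f(\cU)^\top$ has a universal rule on $\fP$.
 \item[\textup{(b)}] $f(\cU)^\top$ has a universal rule on $\fW$.
 \item[\textup{(c)}] There is an open set $O$ with
  $\PP(\cU_t\in O\text{ for all }t\geq0)=1$ such that
  $f\in W^{1,q}_{\mathrm{loc}}(O)$ for all $q<\infty$, the Jacobian $Df$ is
  symmetric a.e.\ on $O$, and $\frac12\tr(aDf)$ agrees a.e.\ on $O$ with a
  locally bounded Borel function $g:O\to\RR$ which is continuous at almost
  every point.
\end{enumerate}
\end{Thm}

\proofbegin
Since $\fP\subset\fW$, (b) implies (a).

Assume (c). Locally on $O$ we have $f=\nabla F$ with $F\in C^1\cap W^{2,q}$.
It\^o's formula, applied between successive exits from small balls, gives
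\begin{equation}\label{rep}
 \cY_t=\int_{\cU|_{[0,t]}}f-\int_0^tg(\cU_s)\,\dd s,\qquad t\geq0.
\end{equation}
Put $g:=0$ off $O$. Let $\pi^n_k$ be the polygon through
$\cU^n_0,\cU^n_{1/n},\dots,\cU^n_{k/n}$, and define
\[
 \hZ^n_{k/n}:=\Big(f(\cU^n_{k/n})^\top,\
   \int_{\pi^n_k}f-\int_0^{k/n}g(\cU^n_s)\,\dd s\Big).
\]
For $P$-almost every $w$, the path stays in $O$ and $g$ is continuous at $w(s)$
for almost every $s$. If step functions converge to such a $w$ locally
uniformly, then by dominated convergence the estimates converge locally
uniformly to $\cZ(w)$. By Skorokhod's representation theorem the estimator is
consistent on $\fW$, and Theorem \ref{Track} gives (b).

Assume (a). By Theorem \ref{Criterion} the integrand is causally stable. Let
$O$ be the union of all tame balls, and for $x\in O$ put
\[
 g^+(x):=\inf_{B}\Lambda^+(B),\qquad g^-(x):=\sup_{B}\Lambda^-(B),
\]
where $B$ runs over the tame balls containing $x$. Then $g^-\leq g^+$, both
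functions are bounded on each tame ball, $g^+$ is upper semicontinuous, and
$g^-$ is lower semicontinuous.

We construct two causal perturbations. Let $\delta:=2^{-m}$. For $i\geq0$,
choose an open ball $B_i$ with rational centre and radius, as a Borel function
of the piece $\omega_i:=\cU|_{[i\delta,(i+1)\delta]}$. We require that it
contain the $\delta$-neighbourhood of the range of $\omega_i$, and that its
radius be at most twice the sum of $\delta$ and the diameter of this range.
Build $\cX^{m,+}$ and $\cX^{m,-}$ by successive conditioning, with the
following requirements on the $i$th piece.
\begin{itemize}
 \item It stays in $B_i$ and ends at distance less than $\delta$ from
  $\cU_{(i+1)\delta}$.
 \item If $B_i$ is not tame, then $\|\cY\|_\delta>1$ on this piece.
 \item If $B_i$ is tame, then on this piece
  \begin{align*}
   A_\delta&>\int_{i\delta}^{(i+1)\delta}g^+(\cU_s)\,\dd s-\delta^2
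    \qquad\text{for $\cX^{m,+}$,}\\
   A_\delta&<\int_{i\delta}^{(i+1)\delta}g^-(\cU_s)\,\dd s+\delta^2
    \qquad\text{for $\cX^{m,-}$.}
  \end{align*}
\end{itemize}
Here $\cY$ and $A$ are evaluated on the new piece, while the right sides are
functions of $\omega_i$. By the first requirement, the $i$th piece starts in
$B_i$. On a tame $B_i$ we have $g^+\leq\Lambda^+(B_i)$ and
$g^-\geq\Lambda^-(B_i)$. So Lemma \ref{Hold} shows that each conditioning event
has positive probability. The processes $\cX^{m,\pm}$ look at most $\delta$
ahead, and they converge to $\cU$ locally uniformly. Thus $(\cU,\cX^{m,\pm})$
are causal perturbations, and $\cY(\cX^{m,\pm})\ucp\cY$.

Fix a dyadic $T>0$. As $\cY$ is continuous, the second requirement shows that
all $B_i$ with $i\delta<T$ are tame, with probability tending to $1$. In
particular $\cU[0,T]\subset O$ a.s. When all these balls are tame and
$T/\delta$ is an integer, the third requirement gives
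\[
 \int_{\cX^{m,+}|_{[0,T]}}f-\cY(\cX^{m,+})_T
 >\int_0^Tg^+(\cU_s)\,\dd s-T\delta,
\]
and the corresponding upper bound for $\cX^{m,-}$. Letting $m\to\infty$, we
obtain
\[
 \int_0^Tg^+(\cU_s)\,\dd s\leq\int_{\cU|_{[0,T]}}f-\cY_T
 \leq\int_0^Tg^-(\cU_s)\,\dd s\qquad\text{a.s.}
\]
Since $g^-\leq g^+$, formula \eqref{rep} holds with $g:=g^+$, and $\cU$ a.s.\
spends zero time in $D:=\{x\in O:g^-(x)<g^+(x)\}$. By semicontinuity, $g$ is
continuous at every point of $O\setminus D$.

It remains to translate this into (c). Let $B$ be a tame ball, and let $\sigma$
be the first exit time from $B$ after time $1$. Suppose that
$u\in C(\overline B)$, that $k$ is bounded and Borel on $B$, and that
\begin{equation}\label{mean}
 u(\cU_1)=\EE\Big(u(\cU_\sigma)-\int_1^\sigma k(\cU_s)\,\dd s\,\Big|\,
          \cU|_{[0,1]}\Big)\qquad\text{a.s.\ on $\{\cU_1\in B\}$.}
\end{equation}
By It\^o's formula, the solution $v$ of $Lv=k$ with $v=u$ on $\partial B$ also
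satisfies \eqref{mean}. So $u(\cU_1)=v(\cU_1)$ a.s.\ on $\{\cU_1\in B\}$. As
$\cU_1$ has full support, $u=v$. Thus \eqref{mean} implies that
$u\in W^{2,q}_{\mathrm{loc}}(B)$ for all $q<\infty$ and that $Lu=k$ a.e.

Taking $u=0$ and $k=\bone_D$, we see that $D\cap B$ is a Lebesgue null set.
Next let $u=F$ be a potential of $f$ on $B$, and let
$k=g+\langle f,\beta\rangle$. Then \eqref{mean} follows from \eqref{rep} by
optional stopping. Hence $F\in W^{2,q}_{\mathrm{loc}}(B)$ and
$\frac12\tr(a\nabla^2F)=g$ a.e.\ on $B$. Countably many tame balls cover $O$,
so (c) holds.
\proofend

\begin{Cor}\label{Dim}
Assume \textup{(E)} with time homogeneous coefficients. The following
statements hold on $\fP$ and on $\fW$.
\begin{enumerate}
 \item[\textup{(a)}] Let $d=1$ and let $f$ be continuous. Then
  $\int f(\cU)\,\dd\cU$ has a universal rule if and only if $f$ is an
  indefinite integral of a locally Riemann integrable function.
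 \item[\textup{(b)}] Let $d\geq2$ and let $\varphi:\RR^d\to\RR^p$ be
  continuous. Then $\int\varphi(\cU)\otimes\dd\cU$ has a universal rule if and
  only if $\varphi$ is constant.
\end{enumerate}
\end{Cor}

\proofbegin
If $d=1$, every point is visited with positive probability, so $O=\RR$. Since
$a$ is continuous and positive, (a) follows from Lebesgue's criterion for
Riemann integrability.

In (b), a constant integrand is its own universal rule. Conversely, apply
Theorem \ref{State} to each of the fields $\varphi_ie_j$, where $e_1,\dots,e_d$
is the standard basis. Let $O$ be the intersection of the resulting open sets.
Symmetry of the Jacobians gives $\partial_l\varphi_i=0$ on $O$ for $l\neq j$.
As $j$ is arbitrary and $d\geq2$, the function $\varphi$ is constant on the
component of $O$ containing $u_0$. This component a.s.\ contains the whole path
of $\cU$, so it is dense.
\proofend

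\begin{Ex}
Let $\cU$ be a planar Wiener process started at $u_0$. The field
$f(x)=(-x_2,x_1)$ has a nonsymmetric Jacobian everywhere. So every rule for
L\'evy's area fails on some array in $\fP$. For $f=\nabla|x|^{3/2}$ we have
$\tr Df=\frac94|x|^{-1/2}$, which is continuous off the origin and unbounded
near it. The origin is not visited at positive times. Hence this integrand has
a universal rule if and only if $u_0\neq0$. In particular, the set $O$ in
Theorem \ref{State} cannot always be taken to be $\RR^d$.
\end{Ex}

\end{document}
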